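# A Short Proof of Exactness for Two Penalty Functions in Nonlinear Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the exactness theorems of Liu and Zhao for a penalty function and a barrier-penalty function with an additional variable ε. For continuously differentiable problems, we bound the penalty parameter explicitly in terms of x alone at any finite-valued local minimizer (x, ε) at which ε ≠ 0 and a constraint qualification holds. Exactness then follows by continuity: along a bounded sequence of finite-valued local minimizers, ε is eventually zero and x locally solves the constrained problem, provided that the penalty parameters tend to infinity and the constraint qualification holds at the cluster points. The original proofs also use these two conditions, although the printed statements omit them. Examples show that neither can be dropped.

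## 1. Introduction

A penalty method replaces the constraints of an optimization problem by additional terms in the objective. The penalty function is called exact when a finite value of the penalty parameter already produces solutions of the constrained problem. The classical exact penalty functions, such as the $l_1$ function, are nonsmooth [1, 2]. The quadratic penalty and the logarithmic barrier are smooth, but in general they yield solutions only in the limit [3, 4].

In [5], Huyer and Neumaier made the weight of the penalty term depend on a new variable ε. Their function is exact, and it is smooth where it is finite and ε > 0. Variants are studied in [6, 7]. In [8], Liu and Zhao introduced two functions of this kind, one for equality constraints and one for inequality constraints. Their main results, Theorems 2 and 4 of [8], say that along a sequence of local minimizers with growing penalty parameter, ε eventually vanishes and x is a local minimizer of the constrained problem. Each proof has two stages. A preliminary theorem shows that ε tends to zero and that the limit point is feasible, and a second limiting argument shows that ε is eventually equal to zero.

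In [9, 10], Dolgopolik pointed out that the usual exactness proofs for functions of Huyer–Neumaier type are technical, and gave simpler arguments based on calmness, metric subregularity, and reduction to nonsmooth penalty functions. Those arguments treat global minimizers, and show that a given local solution remains a local minimizer after penalization. They do not exclude other local minimizers with ε ≠ 0, which is the issue in [8] and here. In [11], conditions for the absence of infeasible stationary points are obtained within a general theory in metric spaces, built on a calculus of rates of steepest descent.

In this paper, both stages of each proof in [8] are replaced by one inequality at a single point. For equality constraints, the stationarity equation in ε expresses the penalty parameter through a multiplier that is determined by x. For inequality constraints, one directional derivative suffices. We never need to prove beforehand that ε is small or that x is nearly feasible, and we use no error bound and no earlier exactness theorem.

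The ingredients are classical. The quantities λ and $\mu_j$ below are the usual multiplier estimates of penalty and barrier methods, and the least-squares formula for λ is familiar from their convergence theory [3, 4]. Testing along a Mangasarian–Fromovitz direction is standard in exact penalization [1, 2]. The conflict between a large multiplier and a constraint qualification also underlies the proofs in [8]. Our contribution is to reduce those proofs to the explicit bounds (7) and (15).

One point about the statements needs care. As printed, Theorems 2 and 4 of [8] assume only that the parameters $\sigma_k$ increase and that the constraint qualification holds at the iterates $x^k$. Their proofs use $\sigma_k\to+\infty$ and the constraint qualification at a limit point $x^*$; see the text around equations (14), (20), (46), and (47) of [8]. The printed versions are false, as Examples 1 and 2 below show. We prove both theorems under the hypotheses that the original proofs use, with the same conclusions and for all admissible parameters.

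## 2. Exactness of the Penalty Function for Equality Constrained Optimization Problems

Let $D\subset\mathbb R^n$ be open and bounded, and let $f:D\to\mathbb R$ and $F:D\to\mathbb R^m$ be continuously differentiable. The constrained problem is

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad x\in D,\ F(x)=0. \tag{1}
$$

Fix $w\in\mathbb R^m$ and integers $\gamma>\alpha\ge\beta\ge2$ with α and β even. For σ > 0, the penalty function of [8] is

$$
\bar f_\sigma(x,\varepsilon)=
\begin{cases}
f(x), & \varepsilon=0,\ F(x)=0,\\[2pt]
f(x)+\tfrac12\varepsilon^{-\alpha}\|F(x)-\varepsilon^\gamma w\|^2+\sigma\varepsilon^\beta, & \varepsilon\ne0,\\[2pt]
+\infty, & \text{otherwise},
\end{cases} \tag{2}
$$

where the norm is Euclidean. The penalty problem $(\bar P_\sigma)$ is to minimize $\bar f_\sigma$ over $D\times\mathbb R$.

For ε ≠ 0, put

$$
\lambda=\varepsilon^{-\alpha}\bigl(F(x)-\varepsilon^\gamma w\bigr). \tag{3}
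$$

Writing $\nabla F$ for the $m\times n$ Jacobian, we have

$$
\nabla_x\bar f_\sigma=\nabla f(x)+\nabla F(x)^T\lambda, \tag{4}
$$

$$
\varepsilon\,\frac{\partial\bar f_\sigma}{\partial\varepsilon}
=\beta\sigma\varepsilon^\beta-\frac\alpha2\varepsilon^\alpha\|\lambda\|^2-\gamma\varepsilon^\gamma w^T\lambda. \tag{5}
$$

Call a point x *regular* if $x\in D$ and $\nabla F(x)$ has rank m. The regular points form an open set, on which the following function is continuous:

$$
M(x)=\bigl\|\bigl(\nabla F(x)\nabla F(x)^T\bigr)^{-1}\nabla F(x)\nabla f(x)\bigr\|. \tag{6}
$$

**Theorem 1.** *If $(x,\varepsilon)$ is a local minimizer of $(\bar P_\sigma)$ with x regular and ε ≠ 0, then*

$$
\beta\sigma\le B(x):=\frac\alpha2M(x)^2+\gamma M(x)\bigl(\|w\|+\|F(x)\|\bigr). \tag{7}
$$

*Proof.* Both (4) and (5) vanish. Multiplying (4) by $\nabla F(x)$ and solving for λ gives $\|\lambda\|=M(x)$. If $|\varepsilon|\le1$, then (5) and $\gamma>\alpha\ge\beta$ give

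$$
\beta\sigma=\frac\alpha2\varepsilon^{\alpha-\beta}\|\lambda\|^2+\gamma\varepsilon^{\gamma-\beta}w^T\lambda\le B(x). \tag{8}
$$

If $|\varepsilon|>1$, substitute $\varepsilon^\gamma w=F(x)-\varepsilon^\alpha\lambda$ in (5). Since α and β are even,

$$
\beta\sigma\le\beta\sigma\varepsilon^\beta
=\gamma F(x)^T\lambda-\Bigl(\gamma-\frac\alpha2\Bigr)\varepsilon^\alpha\|\lambda\|^2\le B(x). \tag{9}
$$

This proves (7). □

**Theorem 2.** *Let $\sigma_k\to+\infty$, and let $(x^k,\varepsilon_k)$ be a local minimizer of $(\bar P_{\sigma_k})$ with finite value. Suppose that every cluster point of $\{x^k\}$ is regular. Then, for all sufficiently large k, $\varepsilon_k=0$ and $x^k$ is a local minimizer of $(P)$.*

*Proof.* Suppose that $\varepsilon_k\ne0$ infinitely often. Since D is bounded, $x^k$ converges along a subsequence of these indices to a point $x^*$, which is regular. For large k in this subsequence, Theorem 1 gives $\beta\sigma_k\le B(x^k)\to B(x^*)$, contradicting $\sigma_k\to+\infty$.

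Thus $\varepsilon_k=0$ for large k, and $x^k$ is a local minimizer of $\bar f_{\sigma_k}(\cdot,0)$ with finite value. This function equals f on the feasible set and $+\infty$ elsewhere, so $x^k$ is a local minimizer of $(P)$. □

The proof needs neither Theorem 1 of [8] nor the steps (15)–(20) there, which rewrite the stationarity equation, show that $F(x^k)/\varepsilon_k^\alpha$ blows up, normalize this vector, and extract a further subsequence. It also allows $\{\varepsilon_k\}$ to be unbounded, whereas the proof in [8] takes a convergent subsequence for granted.

Theorem 1 of [8] asserts that a limit $(x^*,\varepsilon_*)$ of such minimizers, with $x^*$ regular and all $\varepsilon_k\neq0$, satisfies $\varepsilon_*=0$ and $F(x^*)=0$. It is contained in Theorem 2, which shows that no such sequence exists. If regularity is known only at the iterates, Theorem 1 still gives the conclusion of Theorem 2 for each k with $\beta\sigma_k>B(x^k)$. The following example shows that some condition of this kind is needed.

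**Example 1.** Take $D=(-1,1)$, $f(x)=-x$, $F(x)=x^2$, $w=0$, $\alpha=\beta=2$, and $\gamma=3$. Let $\sigma=s^4/2$ with $s\ge1$. For ε ≠ 0,

$$
\bar f_\sigma(x,\varepsilon)=-x+\frac{x^4}{2\varepsilon^2}+\frac{s^4\varepsilon^2}{2}\ge -x+s^2x^2\ge-\frac1{4s^2}. \tag{10}
$$

Equality holds at $(x,\varepsilon)=\bigl(1/(2s^2),\,1/(2s^3)\bigr)$. The only finite value with ε = 0 is zero, so this point is a global minimizer. It has ε ≠ 0 and $F'(x)\ne0$.

The choice $s_k=k$ refutes the printed form of Theorem 2 of [8], even with $\sigma_k\to+\infty$. Here the cluster point 0 is not regular. If instead $s_k$ increases strictly to 2, the cluster point 1/8 is regular, but still $\varepsilon_k\ne0$ for all k. Hence $\sigma_k\to+\infty$ cannot be omitted either.

## 3. Exactness of the Barrier-Penalty Function for Inequality Constrained Optimization Problems

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be continuously differentiable. The constrained problem is now

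$$
(Q)\qquad \min f(x)\quad\text{s.t.}\quad x\in\mathscr F:=\{x\mid g_j(x)\le0,\ j=1,\dots,m\}. \tag{11}
$$

For ε > 0, put $\mathscr F_\varepsilon=\{x\mid g_j(x)<\varepsilon,\ j=1,\dots,m\}$. For σ > 0, the barrier-penalty function of [8] is

$$
\tilde p_\sigma(x,\varepsilon)=
\begin{cases}
f(x), & \varepsilon=0,\ x\in\mathscr F,\\[2pt]
f(x)-\varepsilon\sum_{j=1}^m\ln\bigl(\varepsilon-g_j(x)\bigr)+\sigma\varepsilon, & \varepsilon>0,\ x\in\mathscr F_\varepsilon,\\[2pt]
+\infty, & \text{otherwise}.
\end{cases} \tag{12}
$$

Fix $\bar\varepsilon>0$. The penalty problem $(\tilde P_\sigma)$ is to minimize $\tilde p_\sigma$ over $\mathbb R^n\times[0,\bar\varepsilon]$.

For ε > 0 and $x\in\mathscr F_\varepsilon$, put $\mu_j=\varepsilon/(\varepsilon-g_j(x))>0$. Then

$$
\nabla_x\tilde p_\sigma=\nabla f(x)+\sum_{j=1}^m\mu_j\nabla g_j(x),\qquad
\frac{\partial\tilde p_\sigma}{\partial\varepsilon}=\sigma-\sum_{j=1}^m\bigl(\ln(\varepsilon-g_j(x))+\mu_j\bigr). \tag{13}
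$$

The extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds at x if some $z\in\mathbb R^n$ satisfies $\nabla g_j(x)^Tz<0$ for all j with $g_j(x)\ge0$. A suitable positive multiple of such a vector satisfies condition (14) below.

**Theorem 3.** *Let $(x,\varepsilon)$ be a local minimizer of $(\tilde P_\sigma)$ with finite value and ε > 0. If $z\in\mathbb R^n$ satisfies*

$$
\nabla g_j(x)^Tz\le-1\quad\text{whenever } g_j(x)>0, \tag{14}
$$

*then*

$$
\sigma\le C(x,z):=\nabla f(x)^Tz+\sum_{j=1}^m\Bigl(\bar\varepsilon-g_j(x)+\bigl|1+\nabla g_j(x)^Tz\bigr|\Bigr). \tag{15}
$$

*Proof.* A small step from $(x,\varepsilon)$ in the direction $(z,-1)$ is admissible, also when $\varepsilon=\bar\varepsilon$. The derivative in this direction is therefore nonnegative. By (13), this means

$$
\sigma\le\nabla f(x)^Tz+\sum_{j=1}^m\Bigl(\ln(\varepsilon-g_j(x))+\mu_j\bigl(1+\nabla g_j(x)^Tz\bigr)\Bigr). \tag{16}
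$$

The logarithm is at most $\bar\varepsilon-g_j(x)$. If $g_j(x)>0$, the term containing $\mu_j$ is nonpositive by (14). If $g_j(x)\le0$, then $0<\mu_j\le1$. In both cases that term is at most $|1+\nabla g_j(x)^Tz|$. □

**Theorem 4.** *Let $\mathscr F_{\bar\varepsilon}$ be bounded, let $\sigma_k\to+\infty$, and let $(x^k,\varepsilon_k)$ be a local minimizer of $(\tilde P_{\sigma_k})$ with finite value. Suppose that EMFCQ holds at every cluster point of $\{x^k\}$. Then, for all sufficiently large k, $\varepsilon_k=0$ and $x^k$ is a local minimizer of $(Q)$.*

*Proof.* Suppose that $\varepsilon_k>0$ infinitely often. Since $x^k\in\mathscr F_{\bar\varepsilon}$, we have $x^k\to x^*$ along a subsequence of these indices. Scale an EMFCQ vector z at $x^*$ so that, for every j, either $g_j(x^*)<0$ or $\nabla g_j(x^*)^Tz<-1$. These strict inequalities persist near $x^*$, so (14) holds at $x^k$ for large k in the subsequence. Theorem 3 gives $\sigma_k\le C(x^k,z)\to C(x^*,z)$, a contradiction.

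Thus $\varepsilon_k=0$ for large k. Since $\tilde p_{\sigma_k}(\cdot,0)$ equals f on $\mathscr F$ and $+\infty$ elsewhere, $x^k$ is a local minimizer of $(Q)$. □

As in Section 2, the preliminary result of [8], its Theorem 3, is contained in this theorem and is not needed in the proof. We also avoid step (42) of [8], which infers that individual gradients $\nabla g_j(x^k)$ tend to zero from an equation that controls only their weighted sum.

**Example 2.** Take $n=m=1$, $f(x)=-x$, $g_1(x)=x^2$, and $\bar\varepsilon=1$. Then $\tilde p_\sigma(x,\varepsilon)\ge-x$ on $\mathbb R\times[0,1]$, and $\tilde p_\sigma(0,0)=0$. Moreover, $\tilde p_\sigma$ is continuous where $x^2<\varepsilon$ and tends to $+\infty$ at points with $x^2=\varepsilon>0$. It is therefore lower semicontinuous on the compact set $\{x^2\le\varepsilon\le1\}$, outside which it is infinite, so it attains its minimum. The minimum is negative, because for small $t>0$,

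$$
\tilde p_\sigma(t,2t^2)=-t+2t^2(\sigma-\ln t^2)<0. \tag{17}
$$

Hence, for every σ > 0, each global minimizer has $x>0$ and $\varepsilon>x^2>0$. EMFCQ holds at every $x>0$ with $z=-1$.

The choice $\sigma_k=k$ refutes the printed form of Theorem 4 of [8]. If instead $\sigma_k$ increases to 1, the global minimizers satisfy $-x^k\le\min\tilde p_{\sigma_k}\le\min\tilde p_1<0$. Then EMFCQ holds at all cluster points, but $\varepsilon_k>0$ for all k. Thus neither the condition at the cluster points nor $\sigma_k\to+\infty$ can be omitted from Theorem 4.
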